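# Root-Exponential Residual Decay for Quasimonotone Variational Inequalities under an Error Bound Modulo a Compact Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities in a Hilbert space that have a Lipschitz operator and a dual (Minty) solution. This class contains the quasimonotone problems for which Zhu and Yin proved weak convergence. We construct a self-adaptive extragradient algorithm, with stored cutting planes, that converges strongly on the whole class. If a linear error bound holds near the limit up to a compact term, the residual after $N$ operator evaluations is $O(e^{-c\sqrt N})$. This covers operators satisfying a Gårding inequality and interior solutions at which the operator is $C^1$ and Fredholm, however degenerate they are. The compact term need not be known. Under these hypotheses, which do not include quasimonotonicity, no deterministic method has a worst-case rate better than $e^{-C\sqrt{N\log N}}$. For quasimonotone operators on bounded sets, one extra stopping test removes the need for a dual solution.

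## 1. Introduction

Variational inequalities describe equilibria in mechanics, economics and optimization. Many of them are infinite-dimensional but ill-conditioned in only finitely many directions, which are not known in advance. This paper shows how an iterative method can find and exploit those directions.

Let $\mathscr H$ be a real Hilbert space, let $\mathscr D\subset\mathscr H$ be nonempty, closed and convex, and let $\phi:\mathscr D\to\mathscr H$. The problem is to find $x\in\mathscr D$ with

$$\langle\phi(x),x-y\rangle\le0,\quad\forall y\in\mathscr D.\tag{1}$$

Its dual asks for $x\in\mathscr D$ with

$$\langle\phi(y),x-y\rangle\le0,\quad\forall y\in\mathscr D.\tag{2}$$

The solution sets are written $S(\phi,\mathscr D)$ and $S_d(\phi,\mathscr D)$. The second is closed and convex, and it lies in the first when $\phi$ is continuous.

Most projection methods for (1) descend from Korpelevich's extragradient method [2]. Liu and Yang [3] proved weak convergence of such a method for quasimonotone, weakly continuous operators. Zhu and Yin weakened the continuity assumption and obtained the following result.

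**Conclusion 1** ([1, Theorem 5]). *Suppose that*

- *(t1) $\phi$ is quasimonotone on $\mathscr H$;*
- *(t2) $\phi$ is Lipschitz on $\mathscr D$;*
- *(t3) $s_n\rightharpoonup s$ and $\liminf\|\phi(s_n)\|=0$ imply $\phi(s)=0$.*

*Suppose also that $S_d(\phi,\mathscr D)\ne\emptyset$ and that $\phi$ has only finitely many zeros in $\mathscr D\setminus S_d(\phi,\mathscr D)$. Then the self-adaptive extragradient algorithm of [1] converges weakly to a point of $S(\phi,\mathscr D)$.*

Wang, Liu and Yang [4] relaxed the finiteness condition, and obtained strong convergence and rates under growth conditions along the iterates. Methods that retain all separating half-spaces need no monotonicity when (2) is solvable. See [5, 6] for finite dimension, and [7] for strong convergence in Hilbert space under a weak continuity assumption.

The standard dimension-free rate for the residual is $N^{-1/2}$ [8]. Exponential rates are known in two main situations. The first is a linear error bound, as in [9], which excludes degenerate solutions. The second is finite dimension. There Anagnostides, Farina, Sandholm and Zhang [10] solve Lipschitz problems that have a dual solution in time polynomial in the dimension and in $\log(1/\varepsilon)$; see also [11]. Neither result covers a degenerate problem in infinite dimension.

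We treat such problems through the condition

$$\|x-y\|\le\kappa\,\big(r(x)+r(y)\big)^{\theta}+\|K(x-y)\|,\tag{$E_\theta$}$$

where $r$ is the residual of (1), $\theta\in[0,1]$, and $K$ is a compact linear operator. It is a nonlinear version of Peetre's estimate for semi-Fredholm operators [12]. Assuming only (t2) and $S_d(\phi,\mathscr D)\neq\emptyset$, we prove the following for an algorithm that knows neither $\kappa,\theta,K$ nor the Lipschitz constant.

1. The iterates converge strongly to a solution. Thus (t1), (t3) and the finiteness condition are not needed.
2. If $(E_1)$ holds near the limit, the best residual after $N$ iterations is $O(e^{-c\sqrt N})$. If $(E_\theta)$ holds there with $\theta<1$, it is $O(N^{-1/(2-2\theta)})$ up to logarithms. The case $\theta=0$ always applies.
3. In the class defined by (t2), $S_d(\phi,\mathscr D)\ne\emptyset$ and $(E_1)$, the exponent $\sqrt N$ is optimal for deterministic methods up to a factor $\sqrt{\log N}$.

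The main contributions are the second and third statements. To our knowledge, no superpolynomial rate was previously known for (1) under a Gårding or Fredholm condition without a further nondegeneracy assumption. A change of algorithm is necessary for this rate (Remark 9).

Several ingredients are borrowed. The separating direction is that of Solodov and Tseng [13]. Strong convergence comes from Haugazeau's anchoring idea (see [14] and [6, 7]). Learning a small subspace of slow directions from differences of iterates is the idea of the recursive projection method of Shroff and Keller [15], who apply Newton's method on that subspace. We apply instead the method of centers of gravity (see [16]), with exponential weights as in [17]. The new observation is that cuts alone quickly dispose of an entire infinite-dimensional slice, unless they find a small residual or reveal a new slow direction.

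## 2. Notions and Lemmas

The operator $\phi$ is *quasimonotone* on $\mathscr D$ if $\langle\phi(x),y-x\rangle>0$ implies $\langle\phi(y),y-x\rangle\ge0$ for $x,y\in\mathscr D$. The projection onto a nonempty closed convex set $C$ satisfies

$$\|\operatorname{proj}_C(u)-y\|^2\le\|u-y\|^2-\|u-\operatorname{proj}_C(u)\|^2,\quad\forall y\in C.\tag{3}$$

For $x\in\mathscr D$, let $N_{\mathscr D}(x)=\{\nu:\langle\nu,y-x\rangle\le0\ \forall y\in\mathscr D\}$. The *residual* is

$$r(x)=\operatorname{dist}\big(0,\phi(x)+N_{\mathscr D}(x)\big).$$

It equals $\|\phi(x)\|$ at interior points, vanishes exactly on $S(\phi,\mathscr D)$, and satisfies

$$\langle\phi(x),x-y\rangle\le r(x)\|x-y\|,\quad\forall y\in\mathscr D.\tag{4}$$

We say that $(E_\theta)$ *holds on* $U$ if it holds for all $x,y\in\mathscr D\cap U$, with some $\kappa>0$ and some compact linear operator $K$ from $\mathscr H$ into a Hilbert space. We use the convention $0^0=1$.

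Let $m(K)$ be the largest size of an orthonormal family whose members satisfy $\|Ke\|>1/2$. This number is finite. Indeed, if $K'$ has finite rank and $\|K-K'\|\le1/4$, then $m(K)\le16\|K'\|_{HS}^2$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**Lemma 2.**

*(i) $(E_0)$ holds on every bounded set.*

*(ii) $(E_1)$ holds on $U$ if there are $\alpha>0$ and a compact operator $K_0$ for which the Gårding inequality*

$$\langle\phi(x)-\phi(y),x-y\rangle\ge\alpha\|x-y\|^2-\|K_0(x-y)\|^2$$

*holds on $\mathscr D\cap U$.*

*(iii) $(E_1)$ holds near $z\in\operatorname{int}\mathscr D$ if $\phi$ is $C^1$ near $z$ and $\phi'(z)$ has closed range and finite-dimensional kernel.*

*Proof.* (i) Take $K=0$ and $\kappa$ larger than the diameter.

(ii) The normal cone is monotone, so the left side is at most $(r(x)+r(y))\|x-y\|$. Hence $\alpha\|x-y\|\le r(x)+r(y)+\|K_0\|\|K_0(x-y)\|$.

(iii) Let $P$ be the orthogonal projection onto the kernel. For some $c>0$ we have $\|h\|\le c\|\phi'(z)h\|+\|Ph\|$ for all $h$. Near $z$, the map $\phi-\phi'(z)$ is $1/(2c)$-Lipschitz. Therefore $\|x-y\|\le2c\|\phi(x)-\phi(y)\|+2\|P(x-y)\|$ there. □

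For example, (ii) applies on any closed convex subset of $H^1(\Omega)$ to the operator defined by $\langle\phi(x),y\rangle=\int_\Omega(\nabla x\cdot\nabla y+f(x)y)$, where $f$ is Lipschitz and $\Omega$ is a bounded Lipschitz domain. Here $K_0$ is a multiple of the embedding into $L^2(\Omega)$.

We use the following form of Grünbaum's inequality.

**Lemma 3** ([18, Lemma 5.12]). *For a log-concave probability density on $\mathbb R^q$, every closed half-space containing the barycenter has probability at least $1/e$.*

Fix $a\in\mathscr H$. Let $C$ be closed and convex with nonempty interior, and let $V$ be a subspace of finite dimension $q$. For $\xi\in V$ and $\lambda>0$, put

$$F_{C,V}(\xi)=\inf\{\|y-a\|:y\in C,\ \operatorname{proj}_V(y-a)=\xi\},\qquad Z(C,V,\lambda)=\int_Ve^{-\lambda F_{C,V}(\xi)}\,d\xi.$$

If $q=0$, the integral means the value at $0$.

The function $F_{C,V}$ is convex, and its minimum is $\operatorname{dist}(a,C)$. By weak compactness, the infimum is attained whenever it is finite, and the sublevel sets are compact. Since $F_{C,V}(\xi)\ge\|\xi\|$ and $C$ contains a ball, we have $0<Z<\infty$. Moreover, $Z$ does not increase when $C$ shrinks or $\lambda$ grows.

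Given $s>0$, set $\lambda=(q+1)/s$ and let $\bar\xi$ be the barycenter of the density $e^{-\lambda F_{C,V}}/Z$. Define the *slice*

$$A(C,V,s)=\{y:\operatorname{proj}_V(y-a)=\bar\xi,\ \|y-a\|\le\operatorname{dist}(a,C)+10s\}.\tag{5}$$

**Lemma 4.** *Let $A=A(C,V,s)$, $\lambda=(q+1)/s$ and $\rho=\operatorname{dist}(a,C)$.*

*(i) $A\cap C\ne\emptyset$.*

*(ii) If $C'\subset C$ is closed and convex with nonempty interior and $C'\cap A=\emptyset$, then $Z(C',V,\lambda)\le\frac78Z(C,V,\lambda)$.*

*(iii) If $V'\supset V$ has dimension $q+1$, then $Z(C,V',\lambda)\le2(\rho+s)Z(C,V,\lambda)$.*

*Proof.* Write $F=F_{C,V}$, and let $\mathbb E$ denote expectation for the above density. Let $\xi_0$ minimize $F$, and put $g(\xi)=F(\xi_0+\xi)-\rho$. For $0<t<1$, convexity gives $g(t\xi)\le tg(\xi)$. Thus

$$\int e^{-t\lambda g}\le t^{-q}\int e^{-\lambda g},\quad\text{that is,}\quad\mathbb E\,e^{(1-t)\lambda(F-\rho)}\le t^{-q}.$$

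Applying Jensen's inequality and letting $t\uparrow1$, we obtain

$$\mathbb EF\le\rho+q/\lambda\le\rho+s.\tag{6}$$

(i) By Jensen's inequality and (6), $F(\bar\xi)\le\rho+s$.

(ii) The compact convex set $\{F_{C',V}\le\rho+10s\}$ does not contain $\bar\xi$. By separation and Lemma 3, its complement has probability at least $1/e$. This is also true when $q=0$. By (6) and Markov's inequality, $\{F>\rho+9s\}$ has probability at most $1/9$. Hence $F_{C',V}\ge F+s$ on a set of probability at least $1/e-1/9>1/4$. Since $\lambda s\ge1$, the integrand is at least halved on this set, and it increases nowhere.

(iii) Let $z\in V'$ be a unit vector orthogonal to $V$. Then $F_{C,V'}(\xi+tz)\ge\max\{F(\xi),|t|\}$. Integration in $t$ gives

$$Z(C,V',\lambda)\le2(\mathbb EF+1/\lambda)\,Z(C,V,\lambda).$$

Now use the first inequality in (6). □

## 3. Algorithms and Convergence Results

We work under two conditions:

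- (h1) $\phi$ is $\mu$-Lipschitz on $\mathscr D$;
- (h2) $S_d(\phi,\mathscr D)\ne\emptyset$.

Choose $a\in\mathscr H$ and a nondecreasing unbounded sequence $1\le\Lambda_0\le\Lambda_1\le\cdots$, for instance $\Lambda_q=2^q$. Put $s_j=1/\log(j+3)$, so that $s_j<1$. The constants

$$R=\operatorname{dist}(a,S_d(\phi,\mathscr D)),\qquad L=\max\{3/2,\,6\mu\}$$

occur only in the analysis. The iterations, indexed by $n$, are grouped into consecutive *cycles*, indexed by $j$.

**Algorithm 5.** Set $n=j=0$, $C_0=\mathscr H$, $V_0=\{0\}$ and $\zeta_{-1}=1$.

*Step 1.* Begin cycle $j$. Put $q_j=\dim V_j$, $A_j=A(C_n,V_j,s_j)$ and $u_n=\operatorname{proj}_{C_n\cap A_j}(a)$.

*Step 2.* Compute $x_n=\operatorname{proj}_{\mathscr D}(u_n)$ and

$$w_n=\operatorname{proj}_{\mathscr D}\big(u_n-\zeta_n\phi(x_n)\big),\tag{7}$$

where $\zeta_n$ is the largest number in $\{\zeta_{n-1},\zeta_{n-1}/2,\zeta_{n-1}/4,\dots\}$ for which

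$$\zeta_n\|\phi(w_n)-\phi(x_n)\|\le\tfrac12\|w_n-u_n\|.\tag{8}$$

Put $\delta_n=\|u_n-w_n\|$. If $\delta_n=0$, stop.

*Step 3.* Put $v_n=u_n-w_n-\zeta_n(\phi(x_n)-\phi(w_n))$ and

$$C_{n+1}=C_n\cap\{y:\langle v_n,y-u_n\rangle\le-\tfrac12\delta_n\|v_n\|\}.\tag{9}$$

*Step 4.* Take the first alternative that applies.

(4a) If some earlier index $i$ of the current cycle satisfies

$$\|u_n-u_i\|>\Lambda_{q_j}(\delta_i+\delta_n),\tag{10}$$

take the least such $i$ and put $V_{j+1}=V_j+\mathbb R(u_n-u_i)$. Increase $n$ and $j$ by one and go to Step 1.

(4b) If $C_{n+1}\cap A_j=\emptyset$, put $V_{j+1}=V_j$. Increase $n$ and $j$ by one and go to Step 1.

(4c) Put $u_{n+1}=\operatorname{proj}_{C_{n+1}\cap A_j}(u_n)$. Increase $n$ by one and go to Step 2.

Test (10) detects two points that are far apart compared with their values of $\delta$. Both lie in $A_j$, so their difference is orthogonal to $V_j$. Hence **the directions added in (4a) are mutually orthogonal**.

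Steps 1 and 4 involve neither $\phi$ nor $\mathscr D$. They are finite-dimensional computations with the stored vectors $v_i$. Our bounds count evaluations of $\phi$ and projections onto $\mathscr D$, and do not include this auxiliary work.

**Conclusion 6.** *Under (h1) and (h2), Algorithm 5 is well defined and has the following properties.*

*(i) The first $N$ iterations use at most $2N+\log_2\max\{1,4\mu\}$ evaluations of $\phi$, and as many projections onto $\mathscr D$.*

*(ii) $r(w_n)\le L\delta_n$. In particular, the algorithm stops only at a solution.*

*(iii) $C_{n+1}$ contains a ball of radius $\frac13\min_{i\le n}\delta_i$ whose center is within distance $R$ of $a$.*

*(iv) $\|u_n-a\|\le R+10$ and $\|u_{n+1}-u_n\|\ge\delta_n/2$.*

*Proof.* Every $w\in\mathscr D$ satisfies $\|w-x_n\|\le\|w-u_n\|$. So (8) holds for each trial step not exceeding $1/(2\mu)$. It follows that $\zeta_n\ge\min\{1,1/(4\mu)\}$. This bounds the total number of halvings and gives (i).

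By (7), $u_n-\zeta_n\phi(x_n)-w_n\in N_{\mathscr D}(w_n)$. Together with (8), this yields

$$v_n/\zeta_n\in\phi(w_n)+N_{\mathscr D}(w_n),\qquad\|v_n-(u_n-w_n)\|\le\delta_n/2.\tag{11}$$

Thus $\delta_n/2\le\|v_n\|\le3\delta_n/2$, and (ii) follows. Squaring the inequality in (11) gives

$$2\langle v_n,u_n-w_n\rangle\ge\|v_n\|^2+\tfrac34\delta_n^2\ge\sqrt3\,\delta_n\|v_n\|.$$

By (h2), there is a point $y$ with

$$y\in\mathscr D,\qquad\|y-a\|\le R,\qquad\langle\phi(w_i),y-w_i\rangle\le0\quad(0\le i\le n).\tag{12}$$

By (11), $\langle v_i,y-w_i\rangle\le0$, and hence $\langle v_i,y-u_i\rangle\le-\frac{\sqrt3}2\delta_i\|v_i\|$. Since $\frac{\sqrt3}2-\frac13>\frac12$, we obtain (iii).

By induction, each $C_n$ has nonempty interior, so Step 1 is possible by Lemma 4(i). Finally, (iv) follows from (5), from $\operatorname{dist}(a,C_n)\le R$, and from $u_{n+1}\in C_{n+1}$. □

The next estimate uses no error bound.

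**Conclusion 7.** *Assume (h1) and (h2). Let $0<\varepsilon\le1$ and $N\ge1$, and suppose that $\delta_n\ge\varepsilon$ for all $n<N$. Let $j$ be the cycle containing the index $N-1$, and put $q=q_j$. Then*

$$N\le1120\,(R+1)(q+1)\,\Lambda_q^2\,\log^2\frac{40(R+1)(q+1)}{\varepsilon}.\tag{13}$$

*Proof.* Put $b=(R+1)(q+1)$ and $\omega=\log(40b/\varepsilon)$. Note that $\omega>2$.

We first bound the length of a cycle. Let $i<k$ belong to the same cycle. For $i\le l<k$, the point $u_k$ lies in the set onto which $u_l$ is projected in (4c). Summing (3) and using Conclusion 6(iv), we get

$$\sum_{l=i}^{k-1}\delta_l^2\le4\|u_i-u_k\|^2\le16(R+10)^2.\tag{14}$$

Call an index *ordinary* if (4c) is taken there. Only the last index of a cycle can fail to be ordinary. If $i<k$ are ordinary indices of one of the cycles $0,\dots,j$, then (10) fails for this pair. Therefore

$$\sum_{l=i}^{k}\delta_l^2\le4\Lambda_q^2(\delta_i+\delta_k)^2+\delta_k^2\le17\Lambda_q^2\max\{\delta_i^2,\delta_k^2\}.\tag{15}$$

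Suppose that the cycle has $T\ge1$ ordinary indices below $N$. They form an interval. The sum of $\delta_l^2$ over this interval is at most $16(R+10)^2$ by (14), because the next index still belongs to the cycle.

Delete an endpoint at which $\delta_l$ is the larger of the two endpoint values. By (15), the sum is multiplied by at most $1-1/(17\Lambda_q^2)$. The remaining indices again form an interval, so the deletion can be repeated. After $T-1$ deletions one term is left, whence

$$\varepsilon^2\le16(R+10)^2\exp\Big(-\frac{T-1}{17\Lambda_q^2}\Big).$$

Since $4(R+10)\le40b$, each cycle has at most $2+34\Lambda_q^2\omega\le35\Lambda_q^2\omega$ indices below $N$.

We next bound the number of cycles. Let $n_i$ be the first index of cycle $i$, and put

$$\lambda_i=(q_i+1)/s_i,\qquad Z_i=Z(C_{n_i},V_i,\lambda_i).$$

Then $Z_0=1$ and $\lambda_i$ is increasing. By Lemma 4, a cycle ending in (4b) gives $Z_{i+1}\le\frac78Z_i$, and a cycle ending in (4a) gives $Z_{i+1}\le2(R+1)Z_i$. Exactly $q$ of the first $j$ cycles end in (4a), so

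$$Z_j\le(7/8)^j\,\big(3(R+1)\big)^q.$$

By Conclusion 6(iii), $F_{C_{n_j},V_j}\le R+1$ on a ball of radius $\varepsilon/3$ in $V_j$. This ball contains a cube of side $\varepsilon/(q+1)$. Hence

$$Z_j\ge e^{-\lambda_j(R+1)}\big(\varepsilon/(q+1)\big)^q.$$

As $\log(8/7)\ge1/8$, the two bounds imply $j\le8b\log(j+3)+8b\omega$. Inserting

$$\log(j+3)\le\frac{j+3}{16b}+\log(16b)-1$$

gives $j+1\le32b\omega$. Multiplying this by $35\Lambda_q^2\omega$ proves (13). □

We can now prove the main theorem. Let $\widehat w_N$ be the point $w_n$, $n<N$, with the smallest $\delta_n$. When $(E_\theta)$ is assumed, write

$$\kappa'=1+\|K\|+\kappa L^\theta.$$

**Theorem 8.** *Assume (h1) and (h2). Either Algorithm 5 stops at a solution of (1), or the sequences $\{u_n\}$, $\{w_n\}$ and $\{\widehat w_N\}$ converge strongly to the same point $u^*\in S(\phi,\mathscr D)$. In the second case the following rates hold, with constants that depend on the problem and the run.*

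*(i) If $(E_1)$ holds on a neighborhood of $u^*$, then for some $c>0$,*

$$r(\widehat w_N)=O\big(e^{-c\sqrt N}\big).$$

*(ii) If $\Lambda_q=2^q$ and $(E_\theta)$ holds on a neighborhood of $u^*$ with $0\le\theta<1$, then*

$$r(\widehat w_N)=O\Big(\big(N^{-1}\log^3N\big)^{1/(2-2\theta)}\Big).$$

*The hypothesis $(E_0)$ is always satisfied.*

*In either case there is also an explicit bound.*

*(iii) Suppose that $\Lambda_q=q+1$ and that $(E_1)$ holds on $\mathscr D$. Put $M=m(K)+2\kappa'+1$. For every $\varepsilon\in(0,1]$, we have $r(w_n)\le L\varepsilon$ for some*

$$n\le1120\,(R+1)M^3\log^2\frac{40(R+1)M}{\varepsilon}.$$

*Proof.* Suppose that the algorithm does not stop. We show that $\{u_n\}$ is a Cauchy sequence.

If there are finitely many cycles, the last one is infinite. Then (14) gives $\delta_n\to0$. Since (10) fails for every pair of indices in that cycle, $\{u_n\}$ is Cauchy.

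If there are infinitely many cycles, the numbers $\rho_j=\operatorname{dist}(a,C_{n_j})$ increase to a limit $\rho\le R$. For $n,k\ge n_j$, both $u_n$ and $u_k$ lie in $C_{n_j}$ and within distance $\rho+10s_j$ of $a$. Their midpoint also lies in $C_{n_j}$, so the parallelogram law gives

$$\|u_n-u_k\|^2\le4(\rho+10s_j)^2-4\rho_j^2.$$

The right side tends to zero as $j\to\infty$.

Thus $u_n\to u^*$ for some $u^*$. By Conclusion 6(iv), $\delta_n\to0$, so $w_n\to u^*$ and $u^*\in\mathscr D$. Passing to the limit in (4), with the help of Conclusion 6(ii), shows that $u^*\in S(\phi,\mathscr D)$. All $\delta_n$ are positive, so the index defining $\widehat w_N$ tends to infinity. Hence $\widehat w_N\to u^*$.

For the rates, we bound the dimension $q$ in (13). Suppose that $(E_\theta)$ applies to all pairs $w_i,w_n$ with $i,n\ge N_0$. In (i) and (ii), such an $N_0$ exists by the convergence just proved. In (iii), take $N_0=0$.

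Let $\varepsilon$, $N$ and $q$ be as in Conclusion 7. Consider a direction $z=(u_n-u_i)/\|u_n-u_i\|$ added in (4a) with $N_0\le i<n<N$. Put $\sigma=\delta_i+\delta_n$, so that $\sigma\ge\varepsilon$. By $(E_\theta)$ and Conclusion 6(ii),

$$\begin{aligned}\|u_n-u_i\|&\le\sigma+\kappa(L\sigma)^\theta+\|K(w_n-w_i)\|\\&\le\kappa'\varepsilon^{\theta-1}\sigma+\|Kz\|\,\|u_n-u_i\|.\end{aligned}\tag{16}$$

Let $p_\varepsilon$ be the least integer $p\ge0$ with $\Lambda_p\ge2\kappa'\varepsilon^{\theta-1}$. If $z$ was added to a subspace of dimension at least $p_\varepsilon$, then (10) and (16) imply $\|Kz\|>1/2$. The added directions are orthonormal, so this happens at most $m(K)$ times. At most $p_\varepsilon$ directions are added to subspaces of smaller dimension. At most $N_0$ additions involve an index below $N_0$, because each cycle adds at most one direction. Consequently,

$$q\le p_\varepsilon+m(K)+N_0.\tag{17}$$

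(i) The right side of (17) is independent of $\varepsilon$. So (13) gives $N\le C\log^2(2/\varepsilon)$, with $C$ independent of $N$ and $\varepsilon$. For large $N$, take $\varepsilon=\min_{n<N}\delta_n\le1$. Then

$$r(\widehat w_N)\le L\varepsilon\le2Le^{-\sqrt{N/C}}.$$

(ii) Here $2^{p_\varepsilon}\le4\kappa'\varepsilon^{\theta-1}$. By (17), $\Lambda_q=O(\varepsilon^{\theta-1})$ and $q+1=O(\log(2/\varepsilon))$. Thus

$$N\le C\varepsilon^{-(2-2\theta)}\log^3(2/\varepsilon).$$

Take the same $\varepsilon$ as in (i). Either $\varepsilon\le N^{-1/(2-2\theta)}$ or $\log(2/\varepsilon)=O(\log N)$, and each alternative gives the assertion. The last sentence of (ii) is Lemma 2(i).

(iii) Now $p_\varepsilon\le2\kappa'$, so $q+1\le M$. Let $N$ be the first index with $\delta_N<\varepsilon$. It exists whether or not the algorithm stops. If $N\ge1$, apply (13). □

*Remark 9.* The algorithm of [1] does not attain the rate in (i). Let $\mathscr D=\mathscr H$, fix a unit vector $z$, and write $t=\langle x,z\rangle$. Define

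$$\phi(x)=x-tz+g(t)z,$$

where $g(t)=t^3$ for $|t|\le1$ and $g(t)=t$ otherwise. This operator is monotone, Lipschitz and sequentially weakly continuous, and its only zero is $0$. It satisfies all hypotheses of Conclusion 1. It also satisfies $(E_1)$ with $\kappa=1$ and $Kx=\langle x,z\rangle$.

Started at $z/2$, Algorithm 2 of [1] produces points $t_nz$. Formulas (13)–(16) of that paper give $0\le t_n-t_{n+1}\le2t_n^3$. Hence $t_{n+1}^{-2}\le t_n^{-2}+12$, and the residual of the $n$th iterate is at least $(4+12n)^{-3/2}$.

Quasimonotonicity has not been used so far. On bounded sets it can replace (h2), through a finite version of an existence argument of Aussel and Hadjisavvas [19]. For a finite nonempty index set $I$, consider the linear program

$$\gamma(I)=\min_{y\in\operatorname{conv}\{w_i:\,i\in I\}}\ \max_{i\in I}\,\langle\phi(w_i),y-w_i\rangle.$$

**Theorem 10.** *Suppose that (h1) holds, that $\phi$ is quasimonotone on $\mathscr D$, and that $\mathscr D$ is bounded. Modify Algorithm 5 so that it also stops after Step 2 if $\gamma(\{0,\dots,n\})>0$. If this happens, at most $n+1$ linear programs yield an exact solution of (1). The conclusions of Theorem 8 hold with $R=\sup_{y\in\mathscr D}\|y-a\|$, where in (iii) the algorithm may instead stop with a solution within the stated number of iterations.*

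*Proof.* Condition (h2) was used only to obtain (12). As long as $\gamma(\{0,\dots,n\})\le0$, a minimizer of this program satisfies (12). So all the preceding estimates remain valid until the algorithm stops.

Suppose that $\gamma(I)>0$. Let $y$ be a minimizer, and let $I'$ be the set of indices attaining the maximum at $y$. Near $y$, the maxima over $I$ and over $I'$ coincide. By convexity, $y$ therefore minimizes the maximum over $I'$ on $\operatorname{conv}\{w_i:i\in I\}$. It follows that $\gamma(I')\ge\gamma(I)>0$.

Replace $I$ by $I'$ until $I'=I$. We arrive at a convex combination $y=\sum_{i\in I}\alpha_iw_i$ with $\langle\phi(w_i),y-w_i\rangle>0$ for every $i\in I$.

Given $z\in\mathscr D$, these strict inequalities persist at $y_t=y+t(z-y)$ for small $t>0$. Quasimonotonicity gives $\langle\phi(y_t),y_t-w_i\rangle\ge0$. Averaging with the weights $\alpha_i$ yields $\langle\phi(y_t),z-y\rangle\ge0$. Letting $t\downarrow0$ shows that $y$ solves (1). □

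Finally, we show that the square root in Theorem 8 cannot be removed in the worst case. A *deterministic method* chooses each query point as a function of the values of $\phi$ at its earlier queries. Its output is counted as its last query. The proof uses the resisting oracle technique of [16].

**Theorem 11.** *Let $\mathscr D=\mathscr H$ be infinite-dimensional, and let $N=\ell p\ge3$ with positive integers $\ell,p$. For every deterministic method there is a $13$-Lipschitz operator $\phi$ such that:*

*(i) $S(\phi,\mathscr H)=S_d(\phi,\mathscr H)=\{x^*\}$ with $\|x^*\|\le1$;*

*(ii) $(E_1)$ holds on $\mathscr H$ with $\kappa=2$ and a fixed operator $K$ of rank one and norm $3$;*

*(iii) each of the first $N$ queries $x$ satisfies $r(x)\ge2^{-\ell}(3N)^{-p}$.*

Taking $\ell$ of order $\sqrt{N\log N}$ and $p$ of order $\sqrt{N/\log N}$ gives the worst-case lower bound $e^{-C\sqrt{N\log N}}$. On the same class, Theorem 8(iii) with $a=0$ gives a best residual of $O(e^{-c\sqrt N})$, with absolute constants.

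*Proof.* Write $\mathscr H=\mathbb R\times\mathscr H'$ and $x=(t,w)$. We describe a family of operators, and then select a member in response to the queries.

*The family.* Put $h_k=\frac14(3N)^{1-k}$ for $1\le k\le p$, and $\varepsilon=2^{-\ell-1}h_p$. Then $\varepsilon\ge2^{-\ell}(3N)^{-p}$. Take centers $c_1=0,c_2,\dots,c_p$ such that the intervals $J_k=[c_k-h_k,c_k+h_k]$ satisfy

$$[c_k-3h_k,\,c_k+3h_k]\subset J_{k-1}\quad(k\ge2).$$

Take orthonormal vectors $e_{k,i}\in\mathscr H'$ for $1\le k\le p$ and $1\le i\le\ell$. Let $Te_{k,i}=e_{k,i+1}$ for $i<\ell$. Let $T$ vanish at each $e_{k,\ell}$ and on the orthogonal complement of all the $e_{k,i}$. Put $B=I-T/2$, so that $\|B\|\le3/2$ and $\|B^{-1}\|\le2$. Let $Q_k$ be the orthogonal projection onto the span of the $e_{j,i}$ with $j\ge k$. It commutes with $B$. Define

$$\beta_k(t)=\min\{h_k,(3h_k-|t-c_k|)_+\},\qquad f(t)=\sum_{k}\beta_k(t)e_{k,1},\qquad G(x)=Bw-f(t).$$

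The functions $\beta_k$ have nonzero slope on disjoint sets. So $f$ is $1$-Lipschitz and $G$ is $2$-Lipschitz.

Put $t^*=c_p$, $w^*=B^{-1}f(t^*)$ and $x^*=(t^*,w^*)$. Then $\|x^*\|\le\frac14+2\sum_kh_k\le1$. Finally, define

$$\psi(x)=\max\Big\{6\max_k\min\{\|Q_kG(x)\|,\operatorname{dist}(t,J_k)\},\ \min\{|t-t^*|,(2\varepsilon-\|G(x)\|)_+\}\Big\},\tag{18}$$

$$\phi(x)=\big(\operatorname{sign}(t-t^*)\,\psi(x),\ G(x)\big).$$

The function $\psi$ is $12$-Lipschitz and vanishes when $t=t^*$. So the first component of $\phi$ is $12$-Lipschitz, and $\phi$ is $13$-Lipschitz. Its only zero is $x^*$.

Since $w=B^{-1}(G(x)+f(t))$, we have

$$\|x-x'\|\le2\big(\|\phi(x)\|+\|\phi(x')\|\big)+3|t-t'|,$$

which is (ii).

*The dual solution.* Fix $x$, and put $G=G(x)$, $y=w-B^{-1}f(t)$ and $d=B^{-1}(f(t^*)-f(t))$. Then $G=By$, $w^*-w=d-y$ and $\|d\|\le2|t-t^*|$. From $\|y-G\|\le\|y\|$ we get $\langle G,y\rangle\ge\|G\|^2/2$. Therefore

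$$\langle G,w^*-w\rangle\le\langle G,d\rangle-\tfrac12\|G\|^2\le\min\{\langle G,d\rangle,\tfrac12\|d\|^2\}.\tag{19}$$

If $|t-c_k|\le2h_k$ for all $k$, then $d=0$, and the left side of (19) is nonpositive. Otherwise, let $k$ be the first index with $|t-c_k|>2h_k$. Then $d=Q_kd$ and $|t-t^*|\le3\operatorname{dist}(t,J_k)$. So (19) gives

$$\langle G,w^*-w\rangle\le2|t-t^*|\min\{\|Q_kG\|,|t-t^*|\}\le|t-t^*|\,\psi(x).$$

In both cases $\langle\phi(x),x-x^*\rangle\ge0$. This proves (i).

*The selection.* Divide the queries into $p$ phases of length $\ell$. Before phase $k\ge2$, split $J_{k-1}$ into $N$ intervals of length $6h_k$. The interior of one of them contains the first coordinate of no earlier query. Let $c_k$ be its midpoint. Then $\beta_k$ vanishes at all earlier queries.

On receiving the $i$th query of phase $k$, choose $e_{k,i}$ orthogonal to all vectors already chosen and to the $\mathscr H'$-components of all queries so far, including the present one.

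We check that the value of $\phi$ at this query $x=(t,w)$ does not depend on later choices. The vector $w$ is orthogonal to $e_{k,i}$ and to all later vectors, and $\beta_j(t)=0$ for $j>k$. Hence $G(x)$ is already determined, and it is orthogonal to all later vectors. Every $Q_jG(x)$ is therefore determined, and it is zero for $j>k$. Thus the first entry of (18) is determined, and it vanishes when $t\in J_k$. For the second entry there are two cases.

- If $|t-c_k|\le2h_k$, the coordinate of $B^{-1}f(t)$ along $e_{k,\ell}$ is $2^{1-\ell}h_k$, while that of $w$ is zero. So $\|G(x)\|\ge2^{-\ell}h_k\ge2\varepsilon$, and the second entry vanishes.
- If $|t-c_k|>2h_k$, then $|t-t^*|>h_k\ge2\varepsilon$. The second entry equals $(2\varepsilon-\|G(x)\|)_+$.

So $\psi(x)$ is determined, and it vanishes when $t\in J_k$. When $t\notin J_k$, the sign of $t-t^*$ is that of $t-c_k$. Hence $\phi(x)$ is determined, and the final operator agrees with every answer given.

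In both cases,

$$r(x)=\|\phi(x)\|\ge\max\{\|G(x)\|,\,2\varepsilon-\|G(x)\|\}\ge\varepsilon.$$

This proves (iii). □

## 4. Conclusions

Of the hypotheses in Conclusion 1, Algorithm 5 needs only Lipschitz continuity and a dual solution, and it converges strongly. If a linear error bound holds near the limit modulo a compact operator, it reaches residual $\varepsilon$ with $O(\log^2(1/\varepsilon))$ evaluations, without knowing that operator. For quasimonotone problems on bounded sets, the same holds without a dual solution.

By Theorem 11, even a compact term of rank one can force a deterministic method to make $\Omega(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$ evaluations. The uniform linear rates known in finite dimension, or under an ordinary error bound, therefore do not extend to this setting.

Two limitations remain. The algorithm stores every cut and computes barycenters, so our estimates concern evaluations and projections rather than arithmetic cost. Also, the operators in Theorem 11 are not claimed to be quasimonotone, so we leave open whether that subclass admits a faster rate.
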